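# A Short Consistency Proof for Adaptive Density Level Set Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract**

Steinwart (2011) proposed a histogram algorithm that estimates the first split level of the cluster tree and the two clusters born at that level. We give a short, self-contained proof of its consistency. The proof rests on one observation: the algorithm merely tests whether two particular points are still connected. It needs neither the normality assumption nor the logarithmic term in the original condition on the parameters.

The original statement requires one correction. Its assertion about the level holds in full. Its assertion about the clusters holds outside the set of boundary points of the clusters at which the density equals the split level. This set is null in the usual situations, and we show by a counterexample that it cannot be ignored in general.

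**Keywords:** Clustering, Density Level Sets, Consistency

## 1. Introduction

Following Hartigan (1975), the clusters of a distribution with density $h$ are the connected components of a level set $\{h\ge\rho\}$. One line of research estimates these components for a given $\rho$, see, e.g., Cuevas and Fraiman (1997) and Rinaldo and Wasserman (2010). Another estimates the tree they form as $\rho$ varies, see, e.g., Chaudhuri and Dasgupta (2010) and Kpotufe and von Luxburg (2011). Steinwart (2011), cited below as [S], lets the data choose the level. His algorithm estimates the level $\rho^*$ of the first split and the resulting clusters $A_1^*,A_2^*$. His main result, Theorem 26 of [S], asserts that both estimates are consistent, without any continuity of $h$.

The proof in [S] encloses each empirical level set between an eroded and a dilated true level set. It determines the components of both auxiliary families and relates them through a calculus of maps and commutative diagrams. The most polished version we know is that of Steinwart (2015, Theorems 2.7–2.9 and the supplement). It keeps this architecture, and Hang et al. (2019) and Steinwart et al. (2023) build on it. Related procedures are analyzed by Bobrowski et al. (2017), Wang et al. (2019), and Bariletto and Walker (2026), under assumptions that do not cover the setting of [S].

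Our proof never considers components of eroded or dilated sets. The components computed by the algorithm are at least $\tau$ apart, so their open $\tau/2$-neighborhoods are disjoint. A connected set covered by these neighborhoods lies in just one of them. It follows quickly that the components retained by the algorithm are exactly those containing one of two points $b_1,b_2$, and these points do not depend on the level. The algorithm therefore stops when $b_1$ and $b_2$ become disconnected. Convergence of the clusters is then checked pointwise, and the only probabilistic tool is Chebyshev's inequality.

We do not prove Theorem 26 of [S] word for word, because in that form it is false. Write $A^*:=A_1^*\cup A_2^*$ and
$$E:=\overline{A^*}\cap\{h=\rho^*\}.$$
Under weaker assumptions than those of [S], Theorem 8 shows that the level is estimated consistently and that the clustering error outside $E$ tends to zero. This is the full conclusion of [S] whenever $E$ is a null set. Theorem 10 gives a distribution on the unit square and parameters that satisfy every assumption of [S], but for which the error stays at least $1/8$, the measure of $E$. As we recall it, the consistency theorem of Steinwart (2015, Section 4) adds the hypothesis that $\overline{A^*}\setminus A^*$ is null. That repair should be credited to him, although we have not rechecked its wording. It implies that $E$ is null.

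The definitions and the algorithm are those of [S], and Lemma 6 combines Lemma 23 of [S] with the thickness assumption. Representing clusters by unions of balls is classical, see Cuevas et al. (2000). Comparing nested families up to small shifts is the idea of interleaving, see Bobrowski et al. (2017) and Rolle and Scoccola (2020). The level at which two points separate is the merge height of Eldridge et al. (2015). Our contribution is the direct argument assembled from these ideas, together with the counterexample. Only textbook facts from topology, measure theory, and probability are used without proof.

Section 2 fixes the setting. Section 3 presents the algorithm and the results, and Section 4 discusses them. Appendices A and B contain the entire consistency proof, and Appendix C deals with the set $E$.

## 2. Preliminaries: Level sets, clusters, and connectivity

Throughout, $(X,d)$ is a compact metric space and $\mu$ is a finite Borel measure on $X$ with full support. Moreover, $P$ is a probability measure with $\mu$-density $h:X\to[0,\infty)$. "Almost everywhere" (a.e.) refers to $\mu$, and $d(x,\emptyset):=\infty$.

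### 2.1. Level sets and clusters

For $\rho\ge0$, the level set $M_\rho$ is the support of the measure $\mu(\,\cdot\cap\{h\ge\rho\})$. These sets are compact, decrease in $\rho$, and do not depend on the choice of $h$. Since a measure on $X$ vanishes outside its support,
$$h<\rho\quad\text{a.e. on } X\setminus M_\rho. \tag{1}$$

**Definition 1** *We say that $P$ has two clusters between the levels $0\le\rho^*<\rho^{**}$ if there are points $a_1,a_2\in M_{\rho^{**}}$ such that the following holds for all $\rho\in[0,\rho^{**}]$. Here $A_{\rho,i}$ denotes the connected component of $M_\rho$ containing $a_i$.*

*i) $M_\rho=A_{\rho,1}\cup A_{\rho,2}$.*

*ii) The two components coincide if $\rho<\rho^*$ and are distinct if $\rho>\rho^*$.*

*iii) $h\ge\rho$ a.e. on $M_\rho$.*

*The clusters are the sets $A_i^*:=\bigcup_{\rho\in(\rho^*,\rho^{**}]}A_{\rho,i}$, $i=1,2$.*

Choosing one point $a_i$ in each component of $M_{\rho^{**}}$ shows that this restates Definitions 16 and 17 of [S], with one omission. We do not require normality at $\rho^*$, which asks that the union of the $M_\rho$, $\rho>\rho^*$, agree a.e. with the union of their interiors.

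The sets $A_{\rho,i}$ decrease in $\rho$, so the clusters are disjoint Borel sets. Applying (1) and iii) along a sequence $\rho\searrow\rho^*$ gives
$$A^*=\{h>\rho^*\}\quad\text{up to a null set.} \tag{2}$$

The next assumption is Definition 19 of [S]. It involves the sets $V_{\rho,\delta}:=\{y\in X: d(y,X\setminus M_\rho)>\delta\}$.

**Definition 2** *The two clusters are thick of order $\gamma\in(0,1]$ if there are $c\ge1$ and $\delta_0\in(0,1]$ such that*
$$d(x,V_{\rho,\delta})<c\delta^\gamma\qquad\text{for all }\delta\in(0,\delta_0],\ \rho\in[0,\rho^{**}],\ x\in M_\rho.$$
*In this case we write $\psi(\delta):=2c\delta^\gamma$.*

### 2.2. Connectivity

Fix $\tau>0$. Two points of a set $L\subset X$ are *$\tau$-connected in $L$* if they are joined by a finite sequence in $L$ whose steps have length less than $\tau$. The equivalence classes are the *$\tau$-components* of $L$. For $A\subset X$ we write
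$$U(A):=\{x\in X:d(x,A)<\tau/2\}.$$
We need only one fact about these notions.

**Lemma 3** *The sets $U(B)$, where $B$ runs through the $\tau$-components of $L$, are pairwise disjoint. If a connected set $A\subset U(L)$ meets one of them, then it is contained in it.*

## 3. The algorithm and its consistency

The algorithm uses histograms on partitions of the following kind.

**Definition 4** *Given constants $d_X,\kappa_X>0$, a finite Borel partition of $X$ is $\delta$-uniform if each cell $Q$ satisfies $\operatorname{diam}Q\le\delta$ and $\mu(Q)\ge\kappa_X^{-1}\delta^{d_X}$.*

As in [S], we assume that such a partition is given for every $\delta\in(0,1]$, with fixed $d_X$ and $\kappa_X$. Let $Q(x)$ be the cell containing $x$. For a data set $D\in X^n$, let $D(Q)$ be the fraction of its points that lie in $Q$. Define
$$h_{P,\delta}(x):=\frac{P(Q(x))}{\mu(Q(x))},\qquad h_{D,\delta}(x):=\frac{D(Q(x))}{\mu(Q(x))},\qquad L_\rho:=\{h_{D,\delta}\ge\rho\}.$$
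Given $\varepsilon>0$, we say that a $\tau$-component of $L_\rho$ *survives* if it meets $L_{\rho+2\varepsilon}$. Algorithm 3.1 of [S] then reads as follows.

> **Algorithm.** The input consists of $D$ and the parameters $\delta,\tau,\varepsilon$.
>
> 1. Let $\rho^*(D)$ be the first $\rho\in\{0,\varepsilon,2\varepsilon,\dots\}$ for which the number of surviving $\tau$-components of $L_\rho$ is not one.
> 2. Put $\sigma:=\rho^*(D)+2\varepsilon$. Return $\rho^*(D)$ and the surviving $\tau$-components of $L_\sigma$.

If two sets are returned, we call them $B_1(D)$ and $B_2(D)$. Otherwise these symbols may be defined arbitrarily. The output depends only on the cell counts, and for $\delta<\tau$ the returned sets are unions of cells, so no questions of measurability arise.

We call $D$ *good* if $\|h_{D,\delta}-h_{P,\delta}\|_\infty<\varepsilon$. The next lemma collects two standard facts about histograms, cf. Devroye and Györfi (1985).

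**Lemma 5** *We have $P^n(D\text{ is not good})\le\kappa_X^2/(n\delta^{2d_X}\varepsilon^2)$. Moreover, $h_{P,\delta}\to h$ in $L_1(\mu)$ as $\delta\to0$.*

For good data, the empirical and the true level sets lie near each other, up to a shift of the level by $\varepsilon$.

**Lemma 6** *Let $P$ have two thick clusters, let $\delta\le\delta_0$ and $\psi(\delta)<\tau$, and let $D$ be good. Then, for all $\rho\in[0,\rho^{**}]$,*
$$L_{\rho+\varepsilon}\subset U(M_\rho)\qquad\text{and}\qquad M_\rho\subset U(L_{\rho-\varepsilon}).$$

These two inclusions suffice to describe the output.

**Theorem 7** *In the situation of Lemma 6, let $s>\rho^*$ satisfy $s+7\varepsilon\le\rho^{**}$ and $2\tau\le d(A_{s,1},A_{s,2})$. Then*
$$\rho^*+\varepsilon\le\sigma<s+4\varepsilon. \tag{3}$$
*Moreover, exactly two sets are returned, and they can be numbered so that*
$$A_{\sigma+\varepsilon,i}\cap L_\sigma\subset B_i(D),\qquad i=1,2. \tag{4}$$

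By (4), $B_i(D)$ is the only returned set that can meet $A_{\rho^{**},i}$. Hence this is also the numbering used in [S]. We can now state the main result.

**Theorem 8** *Let $P$ have two thick clusters of order $\gamma\in(0,1]$ between $\rho^*$ and $\rho^{**}$. Run the algorithm on $D\sim P^n$ with positive parameters $\varepsilon_n,\delta_n,\tau_n\to0$ that satisfy*
$$\psi(\delta_n)<\tau_n\qquad\text{and}\qquad n\delta_n^{2d_X}\varepsilon_n^2\to\infty. \tag{5}$$
*Then exactly two sets are returned with probability tending to one. Moreover, with $E=\overline{A^*}\cap\{h=\rho^*\}$, we have, in probability,*
$$\rho^*(D)\to\rho^*\qquad\text{and}\qquad\sum_{i=1}^2\mu\big((B_i(D)\vartriangle A_i^*)\setminus E\big)\to0.$$

Theorem 26 of [S] additionally assumes normality and
$$d_X\kappa_X^2\ln\delta_n+2n\delta_n^{2d_X}\varepsilon_n^2\to\infty, \tag{6}$$
which implies the limit in (5) because $\ln\delta_n\le0$. It asserts that $\rho^*(D)\to\rho^*$ and that
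$$\mu(B_1(D)\vartriangle A_1^*)+\mu(B_2(D)\vartriangle A_2^*)\to0\quad\text{in probability.} \tag{7}$$
By (2), $E\cap A^*$ is null. Theorem 8 therefore shows that (7) holds *if and only if* $\mu\big(E\cap(B_1(D)\cup B_2(D))\big)\to0$ in probability. In particular, we obtain the following.

**Corollary 9** *In the situation of Theorem 8, (7) holds if $\mu(E)=0$. This is the case under each of the following conditions:*

*i) $\mu(\{h=\rho^*\})=0$.*

*ii) $\mu(\overline{A^*}\setminus A^*)=0$.*

*iii) $X\subset\mathbb R^{d_X}$ carries the Lebesgue measure and a metric induced by a norm, and $\gamma=1$.*

*Whatever the measure of $E$, (7) also holds if $\|h_{P,\delta_n}-h\|_{L_1(\mu)}/\varepsilon_n\to0$.*

Our last result shows that $E$ cannot be removed from Theorem 8.

**Theorem 10** *Equip $X=[0,1]^2$ with the supremum metric, the Lebesgue measure, and the square partitions of [S]. There are a distribution $P$ and parameter sequences that satisfy the assumptions of Theorem 8, normality at $\rho^*$, and (6), for which*
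$$P^n\Big(\mu(B_1(D)\vartriangle A_1^*)+\mu(B_2(D)\vartriangle A_2^*)\ge\tfrac18\Big)\to1,$$
*however the returned sets are numbered.*

## 4. Discussion

We close by comparing the argument with the original one.

- **Connectivity.** Lemma 3 and the three steps in the proof of Theorem 7 replace Lemmas 10–15 and 27–35 and Theorems 18, 20, 24, and 25 of [S]. Thickness enters the consistency proof only once, in Lemma 6.
- **Convergence of the clusters.** In [S], the clusters are exhausted by eroded sets, which requires normality. Almost everywhere convergence of the histograms makes both the exhaustion and the assumption unnecessary.
- **The gap in the original proof.** Inequality (24) of [S] bounds the measure of the part of the $\delta$-tube around $M_{\rho-\varepsilon}$ that lies outside $A^*$. It is derived for each fixed $\rho>\rho^*$ and sufficiently small $\varepsilon,\delta$, but then used uniformly in $\rho$. This uniformity fails if $\mu(\overline{A^*}\setminus A^*)>0$.
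- **Scope.** Theorem 7 holds for every decreasing family $(L_\rho)$ that satisfies the inclusions of Lemma 6, so it is not tied to histograms. We have not treated the rates or the data-driven choice of $\delta$ obtained by Steinwart (2015).

## References

N. Bariletto and S. G. Walker. Scalable posterior uncertainty for density-based clustering. arXiv:2603.03188, 2026.

O. Bobrowski, S. Mukherjee, and J. E. Taylor. Topological consistency via kernel estimation. *Bernoulli*, 23:288–328, 2017.

K. Chaudhuri and S. Dasgupta. Rates of convergence for the cluster tree. In *Advances in Neural Information Processing Systems 23*, pages 343–351, 2010.

A. Cuevas and R. Fraiman. A plug-in approach to support estimation. *Ann. Statist.*, 25:2300–2312, 1997.

A. Cuevas, M. Febrero, and R. Fraiman. Estimating the number of clusters. *Canad. J. Statist.*, 28:367–382, 2000.

L. Devroye and L. Györfi. *Nonparametric Density Estimation: The $L_1$ View*. Wiley, New York, 1985.

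J. Eldridge, M. Belkin, and Y. Wang. Beyond Hartigan consistency: Merge distortion metric for hierarchical clustering. In *Proceedings of the 28th Conference on Learning Theory*, 2015.

H. Hang, Y. Cai, and H. Yang. Density-based clustering with best-scored random forest. arXiv:1906.10094, 2019.

J. A. Hartigan. *Clustering Algorithms*. Wiley, New York, 1975.

S. Kpotufe and U. von Luxburg. Pruning nearest neighbor cluster trees. In *Proceedings of the 28th International Conference on Machine Learning*, 2011.

A. Rinaldo and L. Wasserman. Generalized density clustering. *Ann. Statist.*, 38:2678–2722, 2010.

A. Rolle and L. Scoccola. Stable and consistent density-based clustering via multiparameter persistence. arXiv:2005.09048, 2020.

[S] I. Steinwart. Adaptive density level set clustering. In *Proceedings of the 24th Annual Conference on Learning Theory*, JMLR W&CP 19, pages 703–737, 2011.

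I. Steinwart. Fully adaptive density-based clustering. *Ann. Statist.*, 43:2132–2167, 2015.

I. Steinwart, B. K. Sriperumbudur, and P. Thomann. Adaptive clustering using kernel density estimators. *J. Mach. Learn. Res.*, 24:1–56, 2023.

D. Wang, X. Lu, and A. Rinaldo. DBSCAN: Optimal rates for density-based cluster estimation. *J. Mach. Learn. Res.*, 20:1–50, 2019.

## Appendix A. Proofs related to the output of the algorithm

**Proof of Lemma 3** A common point of $U(B)$ and $U(B')$ yields points of $B$ and $B'$ at distance less than $\tau$, which forces $B=B'$. Thus the sets $U(B)$ partition $U(L)$ into open sets, and a connected subset of $U(L)$ cannot meet two of them. ■

**Proof of Lemma 6** Let $x\in L_{\rho+\varepsilon}$. Then $h_{P,\delta}(x)>\rho$, so $Q(x)$ meets $M_\rho$ by (1). Hence $d(x,M_\rho)\le\delta\le c\delta^\gamma<\tau/2$.

Now let $x\in M_\rho$. Thickness gives a $y\in V_{\rho,\delta}$ with $d(x,y)<c\delta^\gamma<\tau/2$. Since $Q(y)\subset M_\rho$, Definition 1 iii) yields $h_{P,\delta}(y)\ge\rho$. Hence $y\in L_{\rho-\varepsilon}$. ■

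**Proof of Theorem 7** By Lemma 6 there are $b_1,b_2\in L_{\rho^{**}-\varepsilon}$ with $d(a_i,b_i)<\tau/2$. Consider levels $\rho\in[0,\rho^{**}-3\varepsilon]$, and let $B_{\rho,i}$ be the $\tau$-component of $L_\rho$ containing $b_i$. The connected set $A_{\rho+\varepsilon,i}$ lies in $U(L_\rho)$ by Lemma 6, and it contains the point $a_i\in U(B_{\rho,i})$. Lemma 3 thus gives
$$A_{\rho+\varepsilon,i}\subset U(B_{\rho,i}). \tag{8}$$

*Step 1: The surviving components of $L_\rho$ are exactly $B_{\rho,1}$ and $B_{\rho,2}$.* Both survive because $b_i\in L_{\rho^{**}-\varepsilon}\subset L_{\rho+2\varepsilon}$. Conversely, Lemma 6 and (8) give
$$L_{\rho+2\varepsilon}\subset U(M_{\rho+\varepsilon})\qquad\text{and}\qquad M_{\rho+\varepsilon}\subset U(B_{\rho,1})\cup U(B_{\rho,2}).$$
If $B$ survives, then $U(B)$ meets $M_{\rho+\varepsilon}$ by the first inclusion. By the second it meets some $U(B_{\rho,i})$, and so $B=B_{\rho,i}$ by Lemma 3.

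*Step 2: These two components coincide if $\rho<\rho^*-\varepsilon$ and differ if $\rho\ge s+\varepsilon$.* In the first case $A_{\rho+\varepsilon,1}=A_{\rho+\varepsilon,2}$, so the claim follows from (8) and Lemma 3. In the second case Lemma 6 gives
$$L_\rho\subset U(M_s)=U(A_{s,1})\cup U(A_{s,2}).$$
The two sets on the right are at least $\tau$ apart, and $b_i\in U(A_{s,i})$. Hence $b_1$ and $b_2$ are not $\tau$-connected in $L_\rho$.

*Step 3: The output.* Since $s+4\varepsilon\le\rho^{**}-3\varepsilon$, the first two steps apply to all levels up to $s+4\varepsilon$. The interval $[s+\varepsilon,s+2\varepsilon)$ contains a multiple of $\varepsilon$. Consequently, $\rho^*(D)$ is the first inspected level at which $b_1$ and $b_2$ lie in different $\tau$-components, and
$$\rho^*-\varepsilon\le\rho^*(D)<s+2\varepsilon.$$
This is (3). The two points remain disconnected in the smaller set $L_\sigma$, so by Step 1 the algorithm returns the two distinct sets $B_i(D):=B_{\sigma,i}$. By (8), every point of $A_{\sigma+\varepsilon,i}\cap L_\sigma$ is within $\tau/2$ of $B_{\sigma,i}$ and therefore belongs to it. This is (4). ■

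## Appendix B. Proofs related to convergence

**Proof of Lemma 5** The variable $D(Q)$ has mean $P(Q)$ and variance at most $P(Q)/n$. By a union bound and Chebyshev's inequality,
$$P^n(D\text{ is not good})\le\sum_Q\frac{P(Q)}{n\varepsilon^2\mu(Q)^2}\le\frac{\kappa_X^2}{n\delta^{2d_X}\varepsilon^2}.$$

For the second claim, let $T_\delta$ be the operator that averages a function over each cell. It is a contraction on $L_1(\mu)$, and $h_{P,\delta}=T_\delta h$. For continuous $g$ we thus have
$$\|T_\delta h-h\|_{L_1(\mu)}\le2\|h-g\|_{L_1(\mu)}+\mu(X)\|T_\delta g-g\|_\infty.$$
The last term tends to zero because $g$ is uniformly continuous. The claim follows since continuous functions are dense in $L_1(\mu)$. ■

**Proof of Theorem 8** By Lemma 5 and (5), $D$ is good with probability tending to one. For each fixed $s\in(\rho^*,\rho^{**})$, the disjoint compact sets $A_{s,1}$ and $A_{s,2}$ have positive distance. Hence, for large $n$, Theorem 7 applies with this $s$ to every good $D$. In particular, two sets are returned.

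For large $n$, choose a good $D_n\in X^n$ that maximizes
$$e_n(D):=|\rho^*(D)-\rho^*|+\sum_{i=1}^2\mu\big((B_i(D)\vartriangle A_i^*)\setminus E\big)$$
among all good data sets. This is possible because there are only finitely many vectors of cell counts. It suffices to prove the deterministic statement $e_n(D_n)\to0$.

Write $h_n:=h_{D_n,\delta_n}$ and $\sigma_n:=\rho^*(D_n)+2\varepsilon_n$. Since $s$ may be arbitrarily close to $\rho^*$, (3) shows that $\sigma_n\to\rho^*$, and that $\sigma_n\ge\rho^*+\varepsilon_n$ for large $n$. In particular, $\rho^*(D_n)\to\rho^*$.

By goodness and Lemma 5, $h_n\to h$ in $L_1(\mu)$. Every subsequence therefore has a further subsequence along which $h_n\to h$ a.e., and it is enough to prove $e_n(D_n)\to0$ along the latter. By (2), almost every $x\notin E$ has the following two properties: $h_n(x)\to h(x)$, and $x\in A^*$ if and only if $h(x)>\rho^*$. Fix such an $x$. There are three cases.

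- *$h(x)>\rho^*$.* Then $x\in A_{t,i}$ for some $i$ and some $t\in(\rho^*,\rho^{**}]$. For large $n$ we have $\sigma_n+\varepsilon_n\le t$ and $h_n(x)\ge\sigma_n$, so $x\in B_i(D_n)$ by (4).
- *$h(x)<\rho^*$.* For large $n$ we have $h_n(x)<\sigma_n$, so $x$ lies in neither returned set.
- *$h(x)=\rho^*$.* Then $x\notin\overline{A^*}$, because $x\notin E$. For large $n$ the cell of $x$ misses $A^*$, so $h\le\rho^*$ a.e. on this cell by (2). Thus $h_n(x)<\rho^*+\varepsilon_n\le\sigma_n$, and again $x$ lies in neither returned set.

The two clusters are disjoint, and so are the two returned sets. Hence, in all three cases, $x\notin B_j(D_n)\vartriangle A_j^*$ for $j=1,2$ and all large $n$. Since $\mu$ is finite, dominated convergence gives $e_n(D_n)\to0$. ■

## Appendix C. Proofs related to the exceptional set

**Proof of Corollary 9** If $\mu(E)=0$, then (7) is the conclusion of Theorem 8. Condition i) clearly gives $\mu(E)=0$, and so does ii) by (2).

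To see that iii) implies ii), let $x\in F:=\overline{A^*}\setminus A^*$ and $\delta\le\delta_0$. There are $\rho\in(\rho^*,\rho^{**}]$ and $x'\in M_\rho$ with $d(x,x')<\delta$, and there is a $y\in V_{\rho,\delta}$ with $d(x',y)<c\delta$. The cell $Q(y)$ lies in $M_\rho$ and hence misses $F$. It has measure at least $\kappa_X^{-1}\delta^{d_X}$ and lies in the ball of radius $(c+2)\delta$ around $x$. Thus no point of $F$ is a density point of $F$, and Lebesgue's density theorem gives $\mu(F)=0$.

For the last claim, apply Lemma 5 with $\varepsilon_n/2$. With probability tending to one, we have $\|h_{D,\delta_n}-h_{P,\delta_n}\|_\infty<\varepsilon_n/2$ and, by (3), $\sigma\ge\rho^*+\varepsilon_n$. In this event $h_{P,\delta_n}-h>\varepsilon_n/2$ on $E\cap L_\sigma$, and Markov's inequality yields
$$\mu(E\cap L_\sigma)\le2\|h_{P,\delta_n}-h\|_{L_1(\mu)}/\varepsilon_n\to0.$$
Since both returned sets lie in $L_\sigma$, (7) follows. ■

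**Proof of Theorem 10** One of the clusters will be a comb whose teeth fill the gaps of a Cantor set of positive measure.

*The distribution.* Start with $[0,1]$. In step $k\ge1$, remove an open interval of length $4^{-k}$ from the middle of each of the $2^{k-1}$ remaining intervals. This is the Smith–Volterra–Cantor construction. Let $G_k$ be the union of the closures of the intervals removed in steps $1,\dots,k$, and let $G_0:=\emptyset$. Then $G:=\bigcup_kG_k$ has length $1/2$. For $k\ge1$, every point of $[0,1]$ is within $2^{-k}$ of $G_k$. Define
$$K_k:=\big([0,1]\times[0,\tfrac14]\big)\cup\big(G_k\times[0,\tfrac12]\big)\cup\big([0,1]\times[\tfrac34,1]\big)$$
and
$$h:=\alpha\Big(1+\sup_{k\ge0}2^{-k}\mathbf 1_{K_k}\Big),$$
where $\alpha>0$ makes $h$ a probability density.

We have $M_\rho=\{h\ge\rho\}=X$ for $\rho\le\alpha$. For $\alpha(1+2^{-k-1})<\rho\le\alpha(1+2^{-k})$ we have $M_\rho=\{h\ge\rho\}=K_k$. Each $K_k$ has two components, the lower comb and the upper strip, at distance at least $1/4$. Hence Definition 1 holds with $\rho^*=\alpha$ and $\rho^{**}=2\alpha$. Normality holds because every $K_k$ has a null boundary.

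The lower cluster $A_1^*$ is a union of nondegenerate rectangles and is dense in $H:=[0,1]\times[0,\frac12]$. Therefore
$$E=H\setminus A^*=([0,1]\setminus G)\times(\tfrac14,\tfrac12],\qquad\mu(E)=\tfrac18.$$

*Thickness.* For $\rho\le\alpha$ we have $V_{\rho,\delta}=X$, so assume $M_\rho=K_k$. Given $\delta\le1/16$, choose $j\ge1$ with $4\delta\le4^{-j}<16\delta$. Every point of $K_k$ is within $2^{-j}<4\sqrt\delta$ of $K_{\min\{j,k\}}$. The latter set is a union of rectangles whose sides have length at least $4\delta$. Every point of such a rectangle is within $2\delta$ of the center of a ball of radius $2\delta$ contained in the rectangle, and this center belongs to $V_{\rho,\delta}$. Consequently,
$$d(x,V_{\rho,\delta})<4\sqrt\delta+2\delta<5\sqrt\delta,\qquad x\in M_\rho.$$
The clusters are thus thick of order $1/2$, with $\psi(\delta)=10\sqrt\delta$.

*The parameters.* For $\delta=1/m$, the partition of [S] consists of squares of side $1/(m+1)$, with $d_X=2$ and $\kappa_X=4$. Let $R_m$ be the union of the cells whose interior meets $H$. It consists of the lowest rows of the grid and covers $H$ up to a null set. Each of its cells meets $A_1^*$ in a set of positive measure. Since $h\ge\alpha$ everywhere and $h>\alpha$ on $A_1^*$, we obtain
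$$\eta_m:=\min_{x\in R_m}h_{P,1/m}(x)-\alpha>0.$$

Put $\varepsilon_n:=n^{-1/4}$. Let $m_n$ be the largest positive integer $m\le n^{1/16}$ with $\eta_m\ge6\varepsilon_n$, and let $m_n:=1$ if there is none. Every fixed $m$ qualifies for all large $n$, so $m_n\to\infty$. Set $\delta_n:=1/m_n$ and $\tau_n:=11\sqrt{\delta_n}$. All three sequences tend to zero, and $\psi(\delta_n)<\tau_n$. The expression in (6) is at least $-2\ln n+2n^{1/4}$, which tends to infinity.

*The output.* Let $n$ be large and $D$ be good. Theorem 7 applies with $s=\alpha+\varepsilon_n$ and gives $\sigma<\alpha+5\varepsilon_n$. On $R_{m_n}$ we have
$$h_{D,\delta_n}>\alpha+\eta_{m_n}-\varepsilon_n\ge\alpha+5\varepsilon_n,$$
so $R_{m_n}\subset L_\sigma$. Being connected, $R_{m_n}$ lies in a single $\tau_n$-component of $L_\sigma$ by Lemma 3. This component survives, because on the cell at the origin
$$h_{D,\delta_n}>2\alpha-\varepsilon_n\ge\sigma+2\varepsilon_n.$$
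Hence one of the returned sets contains almost all of $H$, and in particular almost all of $E$. Since $E$ misses both clusters, the total error is at least $1/8$. By Lemma 5, $D$ is good with probability tending to one, which finishes the proof. ■
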